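# Big Search with Little Gain: Tight Limits on Rounding Linear Models to a Grid

Claude

*Autonomous unpublished manuscript*

## Abstract

On binary inputs with at most $k$ active features, independent randomized rounding of a linear model to a grid of spacing $\epsilon$ causes a mean squared error of at most $\epsilon^2k/4$ in the log-odds. We determine how much better a polynomial-time algorithm can do if it sees the data and may output any grid point. We give a randomized algorithm whose expected error exceeds that of the best grid point by at most $0.66958\ldots\times\epsilon^2k/4$, up to numerical precision. Achieving any smaller constant is NP-hard for large $k$. Unless NP = RP, the same constant gives the optimal linear regret term for efficient online logistic regression on the grid against comparators in $\{0,\epsilon\}^d$, for large $k$ and sufficiently small $\epsilon$. We also show that a constant-factor gain over independent rounding requires, in the worst case, moving coefficients by $\Omega(\sqrt{\ln k})$ grid steps.

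## 1 Introduction

Sculley, Golovin and Young [1] save memory in large linear models by rounding each coefficient at random to the grid $\epsilon\mathbb Z$. They bound the loss this adds at prediction time and the linear regret it adds during training. They also show that some linear regret is unavoidable, using a loss whose minimizer lies midway between two grid points.

That example shows that the grid may contain no good model. It leaves open what happens when the grid does contain one. The rounding errors of features that occur together can cancel, so the best grid point may lose nothing at all. Independent rounding ignores this possibility. How much of the difference can an efficient algorithm recover?

The answer involves one function. Let $G$ be a standard Gaussian, and put

$$\Phi(s)=1-\mathbf E\big[\operatorname{dist}(sG,2\mathbb Z)^2\big].$$

It decreases from $\Phi(0)=1$ to $\Phi(\infty)=2/3$. We measure squared error in units of $\epsilon^2k/4$, so that independent rounding guarantees error 1. The lower bounds below hold for large $k$ and assume NP ≠ RP.

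- **Arbitrary models.** The best additive guarantee, relative to the best grid point, is exactly
$$\Phi(1)=\frac23+\frac4{\pi^2}\Big(e^{-\pi^2/2}-\frac{e^{-2\pi^2}}4+\cdots\Big)=0.66958\ldots$$
If some grid point has error at most $c$, the best guarantee is $2/3+\Theta(c\ln(1/c))$ for small fixed $c>0$.
- **Limited movement.** Suppose all coefficients lie midway between grid points, and some choice of rounding up or down changes no prediction. If coefficients may move by $\rho\sqrt{2\ln k}$ half-steps, for fixed $\rho>0$, the best guarantee tends to $\Phi(\rho)$ as $k\to\infty$.
- **Training.** For sufficiently small $\epsilon$, the best regret per round in logistic loss, for an efficient learner that plays grid points and competes with $\{0,\epsilon\}^d$, is $(\Phi(1)+o(1))\epsilon^2k/32$. Without a time limit there is no linear term.

These are worst-case results. Our algorithms solve semidefinite programs, and their purpose is to show that the lower bounds are tight.

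## 2 Related Work: Better Rounding

Golovin et al. [2] extend [1] to adaptive grids. Data-dependent rounding with a quadratic objective is now common in neural network quantization [3, 4, 5]. White and Singal [6] prove that it is NP-hard to optimize the rounding distribution exactly. Hardness is also known for approximating closest lattice vectors multiplicatively [7], and for discrepancy up to a constant factor [8]. These results do not determine the best additive guarantee. To our knowledge, the constant $\Phi(1)$ and the trade-off in Theorem 4.3 are new.

Our relaxation is that of Buchheim and Wiegele [9] and Park and Boyd [10]. The latter also sample a Gaussian from its solution, and then round to the nearest integer. The clipped Gaussian in Theorem 4.3(b) follows Charikar and Wirth [11]. The up-or-down case of that theorem parallels known results for Max-Cut-Gain [12, 13, 14].

Raghavendra [15] derives optimality of semidefinite programming from the Unique Games Conjecture, a proof of which was recently announced [16]. His theorem concerns finite domains, loses perfect completeness, and does not give thresholds in closed form. We use neither result.

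We reduce from Smooth Label Cover [17, 18], and our decoding step follows [18, 19]. The contrast between dictators and nearly Gaussian linear forms appears in those papers and, together with a real linearity test, in [20]. Replacing a variable by many copies is also a familiar device; see [21].

## 3 Preliminaries

An *instance* consists of a model $\beta\in\mathbb Q^d$, a rational $\epsilon>0$, and a distribution over $x\in\{0,1\}^d$ with $\|x\|_0\le k$, given as a list with rational probabilities. For $\hat\beta\in(\epsilon\mathbb Z)^d$, let $\xi=2(\hat\beta-\beta)/\epsilon$ be the error in half-steps. The *reach* of $\hat\beta$ is $\|\xi\|_\infty$. Its *distortion* is

$$q=\frac1k\,\mathbf E_x\big[(x\cdot\xi)^2\big]=\xi^\top A\xi=:\|\xi\|_A^2,\qquad A=\frac1k\mathbf E[xx^\top].$$

Note that $\operatorname{tr}A\le1$. Let $\mathrm{opt}_r$ be the least distortion at reach at most $r$, and let $\mathrm{opt}=\mathrm{opt}_\infty$.

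In a *midpoint instance*, each $\beta_i$ is an odd multiple of $\epsilon/2$. Then $\xi$ ranges over vectors of odd integers, and reach 1 means rounding up or down.

Unbiased rounding of a real number $z$ to its neighboring odd integers has variance

$$V(z)=1-\operatorname{dist}(z,2\mathbb Z)^2=\frac23+\frac4{\pi^2}\sum_{j\ge1}\frac{(-1)^{j+1}}{j^2}\cos(\pi jz).\tag{1}$$

Hence independent rounding has $\mathbf E[q]\le1$. The function $V$ is 2-Lipschitz. Every odd-integer random variable with mean $z$ has variance at least $V(z)$, because its second moment about the even integer nearest $z$ is at least 1.

We have $\Phi(s)=\mathbf E[V(sG)]$, and we define

$$\Gamma(c,\rho)=\inf_{0\le s\le\rho}\big(cs^2+\Phi(s)\big).$$

**Lemma 3.1.**

*(i) The map $\tau\mapsto\Phi(\sqrt\tau)$ is convex and decreasing. Its slope has magnitude at most $\min(1,2e^{-\pi^2\tau/2})$, and tends to $-1$ as $\tau\to0$.*

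*(ii) If $|\mu|\le1$ and $\tau\ge0$, then $\mathbf E[V(\mu+\sqrt\tau G)]\le\Phi\big(\sqrt{\mu^2+\tau}\big)$.*

Proofs not given in the text are in the Appendix. Our hardness results are proved for gap problems. By Markov's inequality, they also rule out polynomial-time guarantees in expectation unless NP = RP.

## 4 Rounding at Prediction Time

### 4.1 Perturbing Before Rounding

Put $u=2\beta/\epsilon+\mathbf 1$. Grid points correspond to odd-integer vectors $n$, with $\xi=n-u$. Consider the program

$$\text{minimize }\ \|\mu-u\|_A^2+\operatorname{tr}(A\Sigma)\quad\text{subject to}\quad\Sigma\succeq0,\quad\Sigma_{ii}\ge V(\mu_i).\tag{2}$$

Every pair $(n,0)$ is feasible, so the value is at most $\mathrm{opt}$. In the variables $\mu$ and $X=\Sigma+\mu\mu^\top$, the objective is affine. The constraints become $X\succeq\mu\mu^\top$ and $X_{ii}\ge2j\mu_i-j^2+1$ for all even $j$, which are convex and easy to separate. Some optimal $n$ has polynomial bit length [22], so we may bound the variables accordingly and solve (2) to any fixed accuracy in polynomial time.

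Given a scale $s\ge1$, the algorithm draws $Y\sim N(\mu,s^2\Sigma)$. It then rounds each $Y_i$ to a neighboring odd integer, independently and without bias. For any random vector $Y$, this last step gives

$$\mathbf E[q]=\mathbf E\|Y-u\|_A^2+\sum_iA_{ii}\,\mathbf E[V(Y_i)].\tag{3}$$

### 4.2 Theoretical Guarantees

**Theorem 4.1 (Additive Error).** *Fix $\delta>0$.*

*(a) A randomized polynomial-time algorithm achieves $\mathbf E[q]\le\mathrm{opt}+\Phi(1)+\delta$ on every instance.*

*(b) For all sufficiently large $k$, it is NP-hard to achieve $q\le\mathrm{opt}+\Phi(1)-\delta$.*

*Proof of (a).* Take $s=1$. The first term of (3) is the value of (2). After a shift by an even integer, $Y_i$ has mean $\mu_i\in[-1,1]$ and variance at least $1-\mu_i^2$. Lemma 3.1 gives $\mathbf E[V(Y_i)]\le\Phi(1)$. The term $\delta$ covers numerical error. □

This argument applies to every positive semidefinite $A$. So for general integer least squares, $\min_{z\in\mathbb Z^d}\|z-w\|_A^2$, the optimal additive error as a multiple of $\operatorname{tr}A$ is $\Phi(1)/4=0.16739\ldots$

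When the grid contains a very good model, a larger scale does slightly better.

**Theorem 4.2 (Nearly Lossless Grids).** *Fix a rational $c\in(0,1]$, and consider instances with $\mathrm{opt}\le c$. A randomized polynomial-time algorithm achieves $\mathbf E[q]\le\frac23+c\,(2+\ln\frac1c)$. For all sufficiently large $k$, it is NP-hard to achieve $q\le\frac23+\frac c5\ln\frac1c$.*

### 4.3 Limiting the Reach

The algorithm above may move a coefficient past its neighboring grid points. The next theorem shows how far it must be allowed to move. All our other lower bounds follow from it and its proof.

**Theorem 4.3 (Reach versus Distortion).** *There is an absolute constant $\alpha>0$ such that the following holds for every $\delta>0$ and all $k\ge k_0(\delta)$. Let $c\in[0,1]$ be rational, let $r\in\{1,3,5,\ldots,\infty\}$, and put $\rho=r/\sqrt{2\ln k}$.*

*(a) Suppose $r\le k^\alpha$ or $c\ge k^{-\alpha}$. Then it is NP-hard to distinguish midpoint instances with $\mathrm{opt}_1\le c$ from those with*

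$$\mathrm{opt}_r\ge\Gamma(c,\rho)-\delta\min(1,\rho^2),$$

*whenever this bound exceeds $c$.*

*(b) On midpoint instances with $\mathrm{opt}_1\le c$, a randomized polynomial-time algorithm finds a grid point of reach at most $r$ with*

$$\mathbf E[q]\le\Gamma(c,\rho)+\delta\min(1,\rho^2).$$

| | $\rho=0.25$ | $\rho=0.5$ | $\rho=1$ | $\rho\to\infty$ |
|---|---|---|---|---|
| $c=0$ | 0.938 | 0.784 | 0.670 | 0.667 |
| $c=0.1$ | 0.944 | 0.809 | 0.748 | 0.748 |
| $c=0.5$ | 0.969 | 0.909 | 0.908 | 0.908 |

Table 1: **The threshold $\Gamma(c,\rho)$.** Independent rounding guarantees 1.

For $c=0$ and $r=1$, the threshold is $1-(1+o(1))/(2\ln k)$. So a constant-factor gain needs reach of order $\sqrt{\ln k}$, even though a lossless solution of reach 1 exists.

Some side condition is needed in (a). When $c=0$ and $r=\infty$, the problem is a system of linear equations over the integers, which can be solved in polynomial time [22].

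### 4.4 Logistic Loss

Let $\sigma(z)=1/(1+e^{-z})$, and let $\mathcal L(x,y,\beta)=\ln(1+e^{\beta\cdot x})-y\,\beta\cdot x$ be the logistic loss. Suppose the model is calibrated, so that $y=1$ with probability $\sigma(\beta\cdot x)$. With $h=(\hat\beta-\beta)\cdot x$, the excess loss is

$$\mathcal E(\hat\beta)=\mathbf E\big[\mathcal L(x,y,\hat\beta)-\mathcal L(x,y,\beta)\big]=\mathbf E_x\int_0^h(h-w)\,\sigma'(\beta\cdot x+w)\,dw.\tag{4}$$

Since $0\le\sigma'\le1/4$, we have $0\le\mathcal E\le q\,\epsilon^2k/32$. In particular, independent rounding has expected excess loss at most $\epsilon^2k/32$.

**Corollary 4.4.** *For every $\delta>0$ and all sufficiently large $k$, there is $\epsilon_0(k,\delta)>0$ such that the following holds for every rational $\epsilon\le\epsilon_0$. Even when $\beta=(\epsilon/2)\mathbf 1$, it is NP-hard to find $\hat\beta\in(\epsilon\mathbb Z)^d$ with*

$$\mathcal E(\hat\beta)\le\min_{\beta'\in\{0,\epsilon\}^d}\mathcal E(\beta')+(\Phi(1)-\delta)\frac{\epsilon^2k}{32}.$$

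## 5 Playing Grid Points During Training

In each of $T$ rounds, a learner plays a point of $(\epsilon\mathbb Z)^d$. It then sees a labeled binary example with at most $k$ active features and suffers logistic loss. The examples do not depend on the learner's randomness.

We measure regret against the best point of $\{0,\epsilon\}^d$, so the comparator is itself on the grid. A learner is *efficient* if it runs in time $\mathrm{poly}(d,T)$. We place no further limit on its memory.

**Theorem 5.1.**

*(a) For $\epsilon\le1$, an efficient learner achieves*

$$\mathbf E[\mathrm{regret}(T)]\le\Big(\Phi(1)\frac{\epsilon^2k}{32}+\frac{(\epsilon k)^4}{192}\Big)T+\mathrm{poly}(d)\sqrt T.$$

*(b) Fix $\delta,\nu>0$, a sufficiently large $k$, and a rational $\epsilon$ sufficiently small in terms of $k$ and $\delta$. Unless NP = RP, no efficient learner guarantees*

$$\mathbf E[\mathrm{regret}(T)]\le(\Phi(1)-\delta)\frac{\epsilon^2k}{32}\,T+\mathrm{poly}(d)\,T^{1-\nu},$$

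*even on i.i.d. examples.*

Exponential weights over the $2^d$ comparators has regret $O(\epsilon k\sqrt{dT})$. The linear term in Theorem 5.1 is therefore due to computation alone.

## A Appendix: Proofs

A Label Cover instance is a regular graph with a map $\pi_{e,v}:[R]\to[R']$ for each edge $e$ and endpoint $v$. A labeling $\ell$ of the vertices satisfies $e=\{v,w\}$ if $\pi_{e,v}(\ell(v))=\pi_{e,w}(\ell(w))$. We use the following result of [18], as stated in [23, Theorem 2.2].

**Theorem A.1.** *There is $c_0\in(0,1]$ such that, for every integer $J\ge1$ and every $t\in\{4,4^2,\ldots\}$, it is NP-hard to distinguish instances in which some labeling satisfies all edges (YES) from those in which every labeling satisfies at most a fraction $t^{-c_0/2}$ (NO). Moreover:*

- *$R$ and $R'$ depend only on $J$ and $t$;*
- *every preimage $\pi_{e,v}^{-1}(m)$ has at most $t$ elements;*
- *for every vertex $v$ and labels $\ell\ne\ell'$, we have $\mathbf{Pr}_{e\ni v}[\pi_{e,v}(\ell)=\pi_{e,v}(\ell')]\le1/J$.*

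### A.1 Upper Bounds

**Proof of Lemma 3.1.** For $\tau>0$, let $H(\mu,\tau)=\mathbf E[V(\mu+\sqrt\tau G)]$ and $p=e^{-\pi^2\tau/2}$. By (1),

$$H(\mu,\tau)=\frac23+\frac4{\pi^2}\sum_{j\ge1}\frac{(-1)^{j+1}}{j^2}\,p^{j^2}\cos(\pi j\mu).\tag{5}$$

Differentiating gives $H_\tau=H_{\mu\mu}/2=\vartheta-1$, where Jacobi's triple product gives

$$\vartheta=1+2\sum_{j\ge1}(-1)^jp^{j^2}\cos(\pi j\mu)=\prod_{j\ge1}(1-p^{2j})\big(1-2p^{2j-1}\cos\pi\mu+p^{4j-2}\big).$$

At $\mu=0$, the product lies in $(0,1)$, increases with $\tau$, and tends to 0 as $\tau\to0$. The alternating series gives $1-\vartheta\le2p$ there. This proves (i).

For fixed $\tau$, every factor is positive and nondecreasing in $\mu\in[0,1]$. So $H_{\mu\mu}$ is nondecreasing on that interval. Since $H_\mu(0,\tau)=0$, it follows that $H_\mu\le\mu H_{\mu\mu}$. For any constant $w>\mu^2$,

$$\frac d{d\mu}H(\mu,w-\mu^2)=H_\mu-\mu H_{\mu\mu}\le0.$$

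Hence $H(\mu,\tau)\le H(0,\mu^2+\tau)$. Symmetry covers negative $\mu$, and continuity covers $\tau=0$. □

**Proof of the upper bound in Theorem 4.2.** Take $s^2=1+\ln(1/c)$. The first term of (3) is at most $cs^2$.

Let $\Delta$ be the distance from $\mu_i$ to the odd integers. Then $\Sigma_{ii}\ge\Delta(2-\Delta)\ge\Delta^2$, and (5) gives

$$\mathbf E[V(Y_i)]=\frac23-\frac4{\pi^2}\sum_{j\ge1}\frac{\cos(\pi j\Delta)}{j^2}\,e^{-\pi^2j^2s^2\Sigma_{ii}/2}.$$

A cosine is negative only if $j\Delta>1/2$, and then the exponential is at most $e^{-\pi^2s^2/8}\le c$. Thus $\mathbf E[V(Y_i)]\le\frac23(1+c)$. The claim follows, with slack $c/3$ for numerical error. □

**Proof of Theorem 4.3(b).** Translate so that $u=0$. Minimize $\operatorname{tr}(AX)$ over $X\succeq0$ with unit diagonal. The value is at most $\mathrm{opt}_1\le c$.

Choose $s$ to minimize $cs^2+\Phi(s)$ subject to $s\le\min(\rho,(\ln k)^{1/8})$. The extra cap costs at most $\Phi((\ln k)^{1/8})-2/3=o(1)$, and it matters only when $\rho>1$.

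Draw $Y'\sim N(0,s^2X)$, clip its coordinates to $[-r,r]$ to get $Y$, and round independently. Since a finite $r$ is odd, the reach is at most $r$, and $V(Y_i)\le V(Y'_i)$. So the second term of (3) is at most $\Phi(s)$.

Cauchy–Schwarz gives $\|w\|_A^2\le k\sum_iA_{ii}w_i^2$ for every vector $w$. For $a=\sqrt{2\ln k}\le r/s$,

$$\mathbf E\big[(|G|-a)_+^2\big]\le\frac{2e^{-a^2/2}}{\sqrt{2\pi}}\int_0^\infty z^2e^{-az}\,dz\le\frac1{k(\ln k)^{3/2}}.$$

Hence $\mathbf E\|Y-Y'\|_A^2\le s^2(\ln k)^{-3/2}$. By the triangle inequality,

$$\mathbf E\|Y\|_A^2\le s^2\big(\sqrt c+(\ln k)^{-3/4}\big)^2\le cs^2+\frac{3\min(1,\rho^2)}{\sqrt{\ln k}}.$$

Substituting in (3) completes the proof. □

**Proof of Theorem 5.1(a).** At log-odds $z$, the logistic loss is $\ln2+(\frac12-y)z+\ln\cosh(z/2)$. Define a surrogate by replacing the last term with $z^2/8$. The surrogate is at least the loss, and exceeds it by at most $z^4/192$.

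Write a grid point as $(\epsilon/2)(\mathbf 1+n)$ with $n$ odd. The surrogate is a quadratic polynomial in $n$. Substituting $\mu$ for $n$ and $X$ for $nn^\top$ turns it into an affine function on

$$\mathcal K=\{(\mu,X):X\succeq\mu\mu^\top,\ X_{ii}=1\}.$$

Run projected online gradient descent [24] on $\mathcal K$ with these functions. The diameter and the gradients are polynomially bounded, so its regret is $\mathrm{poly}(d)\sqrt T$.

In each round, draw $Y\sim N(\mu,X-\mu\mu^\top)$ and play its independent rounding. The expected surrogate equals the affine function at $(\mu,X)$ plus $(\epsilon^2/32)\sum_ix_i\mathbf E[V(Y_i)]$. By Lemma 3.1(ii), this extra term is at most $\Phi(1)\epsilon^2k/32$.

Every comparator corresponds to a point $(n,nn^\top)\in\mathcal K$ and has $|z|\le\epsilon k$. Summing over rounds gives the bound. □

### A.2 Proof of Theorem 4.3(a)

**Parameters.** We may assume $\delta\le1$. Put

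$$\alpha=c_0/50,\qquad\kappa=\delta/12,\qquad\eta=\lceil\ln k\rceil^{-2},\qquad B=k^{3\alpha}.$$

Let $t$ be the least power of 4 with $t^{-c_0/2}\le\eta^5/(16B^2)$. Then $t\le k^{0.24+o(1)}\le k^{1/4}$ for large $k$. Put $S=64t^2B/\eta^2$ and $J=\lceil S^2/\eta\rceil$. Let $K$ be the largest multiple of $4t$ that is at most $k$, and let $N=k^5$.

**The instance.** Start from an instance of Theorem A.1. There is a feature $(v,z,i)$ for each vertex $v$, point $z\in\{\pm1\}^R$ and copy index $i\in[N]$. Every coefficient of $\beta$ is $\epsilon/2$.

To draw an example, first generate $K$ pairs $(v,z)$ by one of three tests.

1. **Size test**, with probability $(1-2\eta)c$. Choose a uniform vertex and $K$ independent uniform points.

2. **Edge test**, with probability $\eta$. Choose a uniform edge $e$, with endpoints $v,w$ in random order, and a uniform $g\in\{\pm1\}^{R'}$. Generate $K/2$ points at $v$ as the rows of a sign matrix with columns indexed by $[R]$. Independently for each $m\in[R']$:
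   - Split the rows uniformly at random into $t$ numbered classes of equal size.
   - Assign distinct class numbers to the labels in $\pi_{e,v}^{-1}(m)$.
   - In the column of each such label, put $g_m$ on the rows of its class. Fill the other rows with a uniformly random sign vector of sum zero, independently for each column.

   Generate $K/2$ points at $w$ in the same way, using $\pi_{e,w}$ and $-g$.

3. **Linearity test**, with the remaining probability, which is at least $\eta$. Choose a uniform vertex and four points $z^1,\ldots,z^4$. Independently in each coordinate, their four signs are a uniform arrangement of $(+,+,-,-)$. Use each point $K/4$ times.

Then attach uniformly random distinct copy indices to the $K$ pairs. These $K$ features are the active ones. For fixed $k$, $\delta$ and $c$, the distribution can be listed in polynomial time.

In the edge test, each column at $v$ with label in $\pi_{e,v}^{-1}(m)$ sums to $g_mK/(2t)$. A given row lies in the class of a given label with probability $1/t$. So, given $e$ and $g$, the density of a row at $v$ with respect to the uniform distribution is

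$$\prod_{m\in[R']}\Big(1+\frac{g_m}t\sum_{\ell\in\pi_{e,v}^{-1}(m)}z_\ell\Big).\tag{6}$$

This averages to 1 over $g$. Thus, in every test, each of the $K$ features is uniformly distributed.

The error vector of a grid point is a family of odd-integer functions $F_v(z,i)$. Let $Z$ be the sum of $F$ over the active features, so that $q=\mathbf E[Z^2]/k$.

**YES instances.** Given a satisfying labeling, put $F_v(z,i)=z_{\ell(v)}$. Then $Z=0$ in the linearity and edge tests, and $\mathbf E[Z^2]=K$ in the size test. Hence $\mathrm{opt}_1\le c$.

**NO instances.** Fix any $F$ with $|F|\le r$. Until the final step, we draw the copy indices independently, and write $Q=\mathbf E[Z^2]/K$ for this distribution.

Let $f_v(z)=\mathbf E_i[F_v(z,i)]$, and let $L_v(z)=a^v\cdot z$ be the degree-one part of its Fourier expansion. Norms of functions are $L^2$ norms under the uniform distribution. Write $\pi_{e,v}a$ for the vector whose $m$-th entry is the sum of $a_\ell$ over $\ell\in\pi_{e,v}^{-1}(m)$.

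**Lemma A.2.** *We have $Q\ge\mathbf E_v[P_v]+\frac{\eta K}{4t^2}\,\mathbf E_e\|\pi_{e,v}a^v-\pi_{e,w}a^w\|^2$, where*

$$P_v=(1-2\eta)\big(\|F_v-f_v\|^2+c\|a^v\|^2\big)+\frac{2\eta K}9\|f_v-L_v\|^2.$$

*Also $Q\ge(c/2)\,\mathbf E_v\|F_v\|^2$.*

*Proof.* In the size test at $v$,

$$\mathbf E[Z^2]/K\ge\|F_v\|^2\ge\|F_v-f_v\|^2+\|a^v\|^2.$$

In the linearity test, any two of the four points have correlation $-1/3$ in each coordinate. Conditioning on the points and then expanding $f_v$ gives

$$\frac{\mathbf E[Z^2]}K=\|F_v-f_v\|^2+\frac K4\sum_{I\subseteq[R]}\hat f_v(I)^2\big(1+3(-\tfrac13)^{|I|}\big).$$

The last factor is 0 for $|I|=1$ and at least $8/9$ otherwise. So the second term is at least $(2K/9)\|f_v-L_v\|^2$.

In the edge test, (6) shows that the degree-one part of $g\mapsto\mathbf E[Z\mid e,g]$ is $\frac K{2t}\,g\cdot(\pi_{e,v}a^v-\pi_{e,w}a^w)$. By Jensen's inequality and Parseval's identity,

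$$\mathbf E[Z^2\mid e]/K\ge\frac K{4t^2}\|\pi_{e,v}a^v-\pi_{e,w}a^w\|^2.$$

Weighting the tests by their probabilities gives both claims. □

Put $\Gamma'=\Gamma(c,(1+\kappa)\rho)$, which lies in $[2/3,1]$. Call $v$ *flat* if $\|a^v\|_\infty\le\eta$.

**Lemma A.3.** *If $v$ is flat, then $P_v\ge\Gamma'-12\eta$.*

*Proof.* Drop the subscript and put $s=\|a\|$. We may assume

$$\|f-L\|^2\le\frac5{\eta k}\le\eta^2,\tag{7}$$

since otherwise $P_v\ge10K/(9k)\ge1$.

*Step 1: the variance among copies is at least about $\Phi(s)$.* For $|z|\le1$ we have $e^{-z^2/2-z^4/6}\le\cos z\le e^{-z^2/2}$. Also $\mathbf E[\cos\omega L]=\prod_\ell\cos(\omega a_\ell)$. So for $0\le\omega\le1/\eta$,

$$\big|\mathbf E[\cos\omega L]-e^{-\omega^2s^2/2}\big|\le e^{-\omega^2s^2/2}\,\frac{\omega^4\eta^2s^2}6\le\omega^2\eta^2.$$

For larger $\omega$, the left side is at most 2. By (1),

$$\big|\mathbf E[V(L)]-\Phi(s)\big|\le\frac8{\pi^2}\sum_{j\ge1}\frac{\min(1,\pi^2j^2\eta^2)}{j^2}\le8\eta.$$

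For each $z$, the variable $F(z,\cdot)$ takes odd-integer values and has mean $f(z)$. Since $V$ is 2-Lipschitz, (7) gives

$$\|F-f\|^2\ge\mathbf E[V(f)]\ge\Phi(s)-10\eta.$$

*Step 2: $s\le(1+\kappa)\rho$.* Suppose not. Then $r$ is finite, $s\ge1/\sqrt{2\ln k}$, and $r/s<\lambda$, where $\lambda=\sqrt{2\ln k}/(1+\kappa)$. Let $\mathcal A$ be the event $L/s\ge\lambda+1$.

Put $\theta=\lambda+1+\sqrt\lambda$, and consider the product measure under which $z_\ell$ has mean $\theta a_\ell/s$. These means are $O(\eta\ln k)=o(1)$. Its relative entropy from the uniform measure is therefore $(1+o(1))\theta^2/2$.

Under this measure, $L/s$ has mean $\theta$ and variance at most 1. By Chebyshev's inequality, it gives $\mathcal A$ probability at least $1-1/\lambda$. Data processing for relative entropy then bounds the uniform probability of $\mathcal A$:

$$\Big(1-\frac1\lambda\Big)\ln\frac1{\mathbf{Pr}[\mathcal A]}-\ln2\le(1+o(1))\frac{\theta^2}2.$$

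Hence $\mathbf{Pr}[\mathcal A]\ge k^{-(1+o(1))/(1+\kappa)^2}$. On $\mathcal A$ we have $L-f\ge L-r\ge s$, so

$$\|f-L\|^2\ge\frac{k^{-(1+o(1))/(1+\kappa)^2}}{2\ln k}.$$

This contradicts (7) for large $k$, uniformly in $r$ and $c$.

Together the two steps give $P_v\ge(1-2\eta)(\Gamma'-10\eta)\ge\Gamma'-12\eta$. □

**Lemma A.4.** *In a NO instance with $Q\le1$, at most a fraction $5\eta$ of the vertices are not flat.*

*Proof.* Call $v$ *heavy* if $\|F_v\|^2>B$, and *peaked* if it is neither heavy nor flat. If $r\le k^\alpha$, no vertex is heavy. Otherwise $c\ge k^{-\alpha}$, and Lemma A.2 bounds the heavy fraction by $2k^\alpha/B\le\eta$.

At a vertex that is not heavy, call a label *significant* if $|a^v_\ell|>\eta/(8t)$. There are at most $S$ such labels. For a random edge with ordered endpoints $v,w$, each of the following events has probability at most $\eta$.

- The vertex $w$ is heavy.
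- At an endpoint that is not heavy, two significant labels have the same projection. This has probability at most $S^2/J$.
- $\|\pi_{e,v}a^v-\pi_{e,w}a^w\|>\eta/4$. By Lemma A.2 and Markov's inequality, this has probability at most $64t^2/(\eta^3K)$.

Suppose $v$ is peaked and none of these events occurs. Choose $\ell$ with $|a^v_\ell|>\eta$, and put $m=\pi_{e,v}(\ell)$. At either endpoint, the preimage of $m$ contains at most one significant label, and its other labels contribute at most $\eta/8$ in total. Therefore

$$|(\pi_{e,v}a^v)_m|>7\eta/8,\qquad|(\pi_{e,w}a^w)_m|>5\eta/8,$$

and some $\ell'\in\pi_{e,w}^{-1}(m)$ has $|a^w_{\ell'}|>\eta/2$.

Now give each vertex that is not heavy an independent uniform label from $\{\ell:|a^v_\ell|>\eta/2\}$, if this set is nonempty. Label the other vertices arbitrarily. These sets have at most $4B/\eta^2$ elements, so each edge of the kind just described is satisfied with probability at least $\eta^4/(16B^2)$. Since this is a NO instance,

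$$\big(\mathbf{Pr}[v\text{ peaked}]-3\eta\big)\frac{\eta^4}{16B^2}\le t^{-c_0/2}\le\frac{\eta^5}{16B^2}.$$

So the peaked fraction is at most $4\eta$. □

Lemmas A.2–A.4 show that either $Q>1$ or $Q\ge(1-5\eta)(\Gamma'-12\eta)$. In both cases $Q\ge\Gamma'-17\eta$.

**Making the copy indices distinct.** Independent indices collide with probability at most $K^2/N\le k^{-3}$. By symmetry, the collision event is independent of any single feature. Since $Z^2$ is at most $K$ times the sum of its squared terms,

$$\mathbf E[Z^2\mathbf 1_{\text{collision}}]\le K^2k^{-3}\,\mathbf E_v\|F_v\|^2.$$

We have $\mathbf E_v\|F_v\|^2\le k(1+Q)$, either from $r\le k^\alpha$ or from $c\ge k^{-\alpha}$ and Lemma A.2. Conditioning on no collision therefore gives

$$q\ge\frac Kk\Big(Q-\frac{1+Q}k\Big)\ge\Gamma'-18\eta,$$

where we used $K/k\ge1-4k^{-3/4}$.

If $\rho=\infty$, then $\Gamma'=\Gamma(c,\rho)$. Otherwise Lemma 3.1(i) gives

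$$\Gamma(c,\rho)-\Gamma'\le\Phi(\rho)-\Phi((1+\kappa)\rho)\le6\kappa\rho^2e^{-\pi^2\rho^2/2}\le\frac\delta2\min(1,\rho^2).$$

Finally, $\rho^2\ge1/(2\ln k)$, so $18\eta\le(\delta/2)\min(1,\rho^2)$ for large $k$. This completes the proof. □

### A.3 The Remaining Lower Bounds

**Proof of Theorem 4.1(b).** Let $-c_*$ be the slope of $\tau\mapsto\Phi(\sqrt\tau)$ at $\tau=1$, so $c_*\approx0.0144$. By convexity, $c_*s^2+\Phi(s)$ is minimized at $s=1$. Thus

$$\Gamma(c_*,\infty)=c_*+\Phi(1).$$

The function $\Gamma(\cdot,\infty)$ is concave, hence continuous at $c_*$. Apply Theorem 4.3(a) with $r=\infty$ and a rational $c$ close to $c_*$. For any $\delta'>0$ and large $k$, it is then NP-hard to distinguish

$$\mathrm{opt}_1\le c\qquad\text{from}\qquad\mathrm{opt}\ge c+\Phi(1)-\delta'.\tag{8}$$

Take $\delta'<\delta$. □

**Proof of the lower bound in Theorem 4.2.** At $\mu=0$, the alternating series (5) gives $\Phi(s)\ge\frac23+\frac3{\pi^2}e^{-\pi^2s^2/2}$. Minimizing over $s^2$,

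$$\Gamma(c,\infty)\ge\frac23+\frac{2c}{\pi^2}\Big(1+\ln\frac3{2c}\Big)>\frac23+\frac c5\ln\frac1c.$$

Apply Theorem 4.3(a) with $r=\infty$ and small $\delta$. On a YES instance, an algorithm with the stated guarantee would return a grid point whose distortion is impossible in a NO instance. □

To pass to logistic loss, we must rule out any gain from a few very large errors, on which the loss grows only linearly.

**Lemma A.5.** *Fix $c>0$, $\delta'>0$ and a large $k$. There is $\epsilon_0>0$, independent of $d$, such that for $\epsilon\le\epsilon_0$, every grid point of every instance from Section A.2 has $\mathcal E\ge(\mathrm{opt}-\delta')\,\epsilon^2k/32$.*

*Proof.* Let $M=k\,3^D$ for a large integer $D$, and put $q_M=\mathbf E[\min(Z^2,M^2)]/k$.

The integral in (4) is convex in $h$ and minimized at 0, so clipping $h$ to $[-\epsilon M/2,\epsilon M/2]$ can only decrease it. Also $\sigma'(z)\ge\frac14(1-z^2/4)$ and $|\beta\cdot x|\le\epsilon k/2$. Hence

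$$\mathcal E\ge\Big(1-\frac{\epsilon^2(k+M)^2}{16}\Big)\frac{\epsilon^2k}{32}\,q_M.$$

It suffices to show $q_M\ge\mathrm{opt}-\delta'/2$ for some $D$ depending only on $k$, $c$ and $\delta'$. Since $\mathrm{opt}\le1$, we may assume $q_M\le1$.

Run the size test with $K+1$ features, and let $Z_j$ be the sum that omits feature $j$. Each $Z_j$ is distributed as $Z$ in the size test. The value of $F$ on the first feature is $K^{-1}\sum_jZ_j-Z_1$, which has magnitude at most $3\max_j|Z_j|$. The size test has probability at least $c/2$, so over a uniform feature,

$$\mathbf E[\min(F^2,M^2)]\le C:=18(K+1)k/c.$$

Pointwise, $\sum_{j=0}^{D-1}9^j\mathbf 1[|F|>3^j]\le2\min(F^2,M^2)$. So some $\Lambda=3^j$ with $j<D$ satisfies $\Lambda^2\,\mathbf{Pr}[|F|>\Lambda]\le2C/D$.

Clip $F$ to $[-\Lambda,\Lambda]$. This gives another grid point, because $\Lambda$ is odd. On examples with no clipped feature, $Z$ is unchanged and $|Z|\le M$. The other examples have probability at most $k\,\mathbf{Pr}[|F|>\Lambda]$, and their new sums have magnitude at most $k\Lambda$. Therefore $\mathrm{opt}\le q_M+2Ck^2/D$. Take $D\ge4Ck^2/\delta'$. □

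**Proof of Corollary 4.4 and Theorem 5.1(b).** We may assume $\delta$ is small. Measure loss in units of $\epsilon^2k/32$, and apply (8) and Lemma A.5 with $\delta'=\delta/4$.

In a YES instance, some point of $\{0,\epsilon\}^d$ has $\mathcal E\le c$. In a NO instance, every grid point has $\mathcal E\ge c+\Phi(1)-\delta/2$. This proves Corollary 4.4.

Now suppose a learner has the guarantee in Theorem 5.1(b). Give it i.i.d. examples from the instance, with labels drawn from the model $\beta$. These can be sampled in polynomial time up to negligible total variation error.

Each play is independent of the example on which it is scored. So in a YES instance, for a large enough $T=\mathrm{poly}(d)$, the play in a uniformly random round has expected excess loss at most $c+\Phi(1)-3\delta/4$. Since $\mathcal E\ge0$, Markov's inequality shows that this play has $\mathcal E\le c+\Phi(1)-5\delta/8$ with probability $\Omega(\delta)$.

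We can evaluate $\mathcal E$ to within $\delta/32$ in polynomial time, which distinguishes such a play from every grid point of a NO instance. Repeating the experiment gives NP = RP. □
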